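# Linking Model Intervention to Direct Causes in the Presence of Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The average model intervention effect (AMIE) of a feature is the mean change in a model's prediction when that feature alone is switched. Cheng et al. link a non-zero AMIE to direct causation when all variables are observed. With unobserved variables, proxies, activators and endpoints of inducing paths also have non-zero AMIEs. We restore the equivalence by replacing "non-zero" with "free", meaning not algebraically determined by the intervention effects of the other features. For almost all parameters, a feature is a direct cause if and only if its AMIE is free, provided each relevant $k$-state unobserved variable has $O(d+\log k)$ witnessing features, where $d$ bounds their order of interaction. The criterion uses only the model's predictions. The graph, the unobserved variables, the witnesses and the distribution of the features may all be unknown. With no witnesses at all, the ratio version of the criterion retains every direct cause and only $O(d+\log K)$ other features, where $K$ is the number of joint unobserved states. Both bounds are optimal up to constant factors, even among methods given the full joint distribution.

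## 1 Introduction

People who act on a model's predictions often want to know whether it relies on the causes of the outcome. A common way to examine a model is to switch one feature, hold the others fixed, and record the change in the prediction. Averaging over a dataset gives the average model intervention effect (AMIE).

Cheng et al. [1] ask when this quantity has a causal meaning. Their main theorem says that, for an exact model with no unobserved variables and no post-outcome features, a feature has a non-zero AMIE exactly when it is a direct cause. With unobserved variables they state only one direction. A non-zero AMIE may then come from a parent of an unobserved direct cause (an *activator*), from a child of one (a *proxy*), or from a longer path through colliders. Their independence test leaves activators, proxies and inducing paths in place.

These features can nevertheless be recognised from the model. A direct cause has its own parameters in the outcome's mechanism, so its effect can vary while the effects of all other features stay fixed. Any other feature changes the prediction only by changing the posterior of the unobserved variables. If enough features do the same, their effects constrain one another.

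We place this idea among earlier work here, with details in Section 3.3 and Appendix C. Local discovery from conditional independence is complete for the information in a partial ancestral graph [2], but cannot remove an adjacency created by an inducing path. Mazaheri et al. [3] go beyond independence when there is a single confounder, with a known number $k$ of states, that is a parent of every variable. They use the joint distribution, and their guarantee requires order $\Delta^3\log k$ variables at maximum degree $\Delta$. We allow any number of unobserved variables anywhere upstream of the outcome, and use only the predictor. Our contributions are as follows.

1. We extend the "if and only if" of [1] to graphs with unobserved variables that satisfy a witness condition (Theorem 2). Direct causes are then separated from all other features, including activators and proxies.
2. Without that condition, we bound the number of false linkages independently of the number of features (Theorem 3).
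3. We show that both the number of witnesses and the number of false linkages have optimal order (Theorem 4). For bounded unobserved structure, we give a test with polynomially many model queries (Theorem 5).

## 2 Preliminaries and problem definition

Let $\mathcal G$ be a causal directed acyclic graph (DAG) on binary features $\mathbf X=\{X_1,\dots,X_m\}$, a binary outcome $Y$, and unobserved variables $\mathbf U$. Each $U\in\mathbf U$ has a finite number $k_U\ge2$ of states. As in [1], no feature is a descendant of $Y$. After summing out unobserved descendants, $Y$ has no children. All other edges are allowed.

A feature is a *direct cause* if it is a parent of $Y$, and a *non-parent* otherwise. The vector $\theta$ lists the free entries of the conditional probability tables. It ranges over the set $\Theta(\mathcal G)$ on which all probabilities are positive. We write $y$ for $Y=1$, $f:\{0,1\}^m\to(0,1)$ for the model, and $\mathbf x'$ for the values of the features other than $X_i$.

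**Definition 1 (Model intervention effects).** Put

$$\operatorname{MIE}(X_i\mid\mathbf x')=f(1,\mathbf x')-f(0,\mathbf x'),\qquad \operatorname{rMIE}(X_i\mid\mathbf x')=f(1,\mathbf x')/f(0,\mathbf x').$$

Their averages over a fixed non-empty finite dataset are $\operatorname{AMIE}(X_i)$ and $\operatorname{rAMIE}(X_i)$.

MIE and AMIE are from [1]. The other two are their ratio versions.

**Definition 2 (Pinned and free effects).** $\operatorname{AMIE}(X_i)$ is *pinned* if it is algebraic over the field generated over $\mathbb Q$ by the MIEs of all other features at all inputs. Otherwise it is *free*. The same terms apply to $\operatorname{rAMIE}(X_i)$, with rMIEs in place of MIEs.

Thus a pinned effect is a root of a non-zero polynomial whose coefficients are computed from the effects of the other features. A zero effect is the simplest example. We study when the features with free effects are exactly the direct causes.

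## 3 Linking free AMIEs with causality

The proofs are in Appendix B. Two assumptions are used.

**Assumption 1 (Genericity).** The coordinates of $\theta$ satisfy no non-zero polynomial equation with rational coefficients.

**Assumption 2 (An exact model).** $f(\mathbf x)=P_\theta(y\mid\mathbf x)$ for every $\mathbf x$.

Assumption 2 is that of [1]. Assumption 1 excludes a set of Lebesgue measure zero and takes the place of faithfulness.

### 3.1 When all variables are observed

**Theorem 1 (Linking AMIEs and direct causes without unobserved variables).** *Under Assumptions 1 and 2, if $\mathbf U=\emptyset$, then*

$$X_i\text{ is a direct cause}\iff\operatorname{AMIE}(X_i)\ne0\iff\operatorname{AMIE}(X_i)\text{ is free}.$$

The first equivalence is Theorem 1 of [1], where it is stated under faithfulness. Faithfulness alone is insufficient, because MIEs can cancel in the average. For example, let $X_2$ be a fair bit, let $P(X_1=1\mid x_2)=(1+2x_2)/4$, and let

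$$f(0,0)=0.1,\quad f(1,0)=0.2,\quad f(0,1)=0.8,\quad f(1,1)=0.7.$$

Each pair of variables is dependent, both marginally and given the third, so the distribution is faithful to the complete DAG. Yet $\operatorname{AMIE}(X_1)=0$ in the population and on every dataset balanced in $X_2$.

### 3.2 When some variables are unobserved

The *family* of a node other than $Y$ consists of that node and its parents. Let $\mathbf H\subseteq\mathbf U$ contain all unobserved parents of $Y$. Repeatedly merge families that share a variable of $\mathbf U\setminus\mathbf H$. The resulting sets that meet $\mathbf H$ are the *clusters*. When $\mathbf H=\mathbf U$, these are simply the families containing an unobserved variable.

Let $n(k,d)$ be the least length of a binary code with $k$ words at pairwise Hamming distance at least $6d+3$. Then $n(2,d)=6d+3$, and for every $\varepsilon>0$ (Appendix A),

$$n(k,d)\le\lceil1.5\log_2k\rceil+18d+6,\qquad n(k,d)\le(1+\varepsilon)\log_2k+O_\varepsilon(d).\tag{1}$$

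**Definition 3 (The witness condition).** $\mathcal G$ satisfies the witness condition if, for some such $\mathbf H$, there are pairwise disjoint sets $\mathbf S_U$ of non-parents and integers $d_U\ge1$, indexed by $U\in\mathbf H$, such that:

- **(W1)** each $Z\in\mathbf S_U$ is a child of $U$, or shares with $U$ a child that is a feature outside all these sets;
- **(W2)** each cluster contains at most $d_U$ members of $\mathbf S_U$;
- **(W3)** $|\mathbf S_U|\ge n(k_U,d_U)+2$.

Witnesses may have several unobserved parents and may cause one another. If $Y$ has no unobserved parent, the condition holds with $\mathbf H=\emptyset$.

**Theorem 2 (Linking AMIEs and direct causes with unobserved variables).** *Let Assumptions 1 and 2 hold.*

*(a) In every DAG, each direct cause has a free AMIE and a free rAMIE.*

*(b) Under the witness condition, for every feature $X_i$,*

$$X_i\text{ is a direct cause}\iff\operatorname{AMIE}(X_i)\text{ is free}\iff\operatorname{rAMIE}(X_i)\text{ is free}.$$

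*Moreover, every entry of the probability table of $Y$ is algebraic over the field generated by the predictions.*

The criterion refers only to $f$. Two generic systems that satisfy the witness condition and give the same predictor therefore have the same direct causes, even if their graphs and numbers of unobserved states differ. Selecting the training population on the features has no effect, provided every input keeps positive probability.

Standalone unobserved causes, whose only edge points to $Y$, are excluded in [1]. Here they need no witnesses: first average them into the table of $Y$. The new entries are weighted averages of disjoint sets of old entries, so Assumption 1 is preserved.

**Corollary 1 (Two sufficient conditions).** *Let Assumptions 1 and 2 hold, and let every node other than $Y$ have fewer than $d$ observed parents. Theorem 2(b) applies in either of these cases.*

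*(a) The unobserved variables can be assigned disjoint sets of $n(k_U,d)+2$ of their children among the non-parents.*

*(b) There is one unobserved variable, it has $k$ states, and at least $2n(k,d)+d+2$ non-parents have non-zero AMIEs.*

In case (b), having many spurious AMIEs is itself enough to recognise all of them. The next theorem needs no witnesses.

**Theorem 3 (The number of false linkages).** *Let Assumptions 1 and 2 hold. Let $\mathbf H\subseteq\mathbf U$ contain the unobserved parents of $Y$, put $K=\prod_{U\in\mathbf H}k_U$, and suppose each cluster contains at most $d$ non-parents, where $d\ge1$. The number $s$ of non-parents with a free rAMIE satisfies*

$$2^s\le K+(K-1)\sum_{j\le d}\binom sj .$$

*In particular, $s\le1.5\log_2(2K)+3d$ and $s\le(1+\varepsilon)\log_2K+O_\varepsilon(d)$.*

By comparison, one binary confounder can give all $m$ features non-zero AMIEs when none is a direct cause.

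**Theorem 4 (Unavoidable false linkages).** *For all $k\ge2$ and $d\ge1$, there is a DAG with $m=d+\lfloor\log_2k\rfloor-1$ features and one unobserved variable $U$, with $k$ states, that has these properties.*

*(a) Every feature is a child of $U$, no feature is a direct cause, and each cluster contains at most $d$ features.*

*(b) Take any rule that maps the joint distribution of $(\mathbf X,Y)$ to a set of features and that retains all direct causes for almost all parameters of every fully observed DAG. For almost all parameters of this DAG, the rule returns all $m$ features.*

Hence both (W3) and Theorem 3 have optimal order. When $d=o(\log k)$, their leading term $\log_2k$ is also optimal.

Definition 2 ranges over infinitely many polynomials. Bounds on the unobserved variables reduce it to a finite test.

**Theorem 5 (A finite test for false linkages).** *Fix $\ell,k,d$ and put $b=\ell\,n(k,d)+1$. There is a test using $O_{\ell,k,d}(m^b)$ model queries and arithmetic operations for which the following hold under Assumptions 1 and 2.*

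*(a) In every DAG, it discards no direct cause.*

*(b) It discards every non-parent if $|\mathbf U|\le\ell$, all $k_U\le k$, and the witness condition holds with all $d_U\le d$.*

*(c) If the queries have error at most a known $\eta>0$, a thresholded version gives the same output whenever $\eta$ is below a positive constant depending on the system.*

### 3.3 Summary of the results and discussion

**Table 1.** What model intervention reveals about direct causes.

| Setting | Non-zero AMIE [1] | Free effect |
|---|---|---|
| No unobserved variables | Exact for generic parameters | The same criterion |
| Witness condition | Includes activators, proxies and inducing paths | Exact |
| Any finite-state unobserved variables | Up to $m$ non-parents | $O(d+\log K)$ non-parents, using rAMIE |

Consider the setting of [3], with a childless outcome. At least $m-\Delta$ features are non-parents, and each cluster has at most $\Delta+1$ features. By (1), Theorem 2 applies once

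$$m\ge\lceil1.5\log_2k\rceil+19\Delta+26.$$

The guarantee in [3] requires $(\Delta^3+2\Delta^2+4\Delta+2)\lceil\log_2(k+1)\rceil+2\Delta^2+2\Delta^3$ observed variables. It recovers the whole Markov equivalence class, whereas we recover the parents of $Y$. For that task, we replace the product $\Delta^3\log k$ by the sum $\Delta+\log k$, and need neither $k$ nor $P(\mathbf X)$.

These are identification results. The witness condition is optimal in the worst case, but we do not claim it is necessary for each graph. The constants in Theorem 5 can be very large, and part (c) gives no uniform sample size.

## 4 A demonstration with a binary unobserved cause

In one special case the test has a closed form. Let $U$ be the only unobserved variable, binary and a parent of $Y$. Let $Z_1,Z_2,Z_3$ be non-parents that are children of $U$. Suppose no family containing $U$ and $Z_1$ also contains $Z_2$ or $Z_3$.

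Fix all other features, and let $g_0,g_1$ be the probabilities of $y$ in the two states of $U$. The posterior odds of $U=1$ equal $(f-g_0)/(g_1-f)$. Switching $Z_1$ multiplies them by a number $\lambda$ that does not depend on $(z_2,z_3)$. So the predictions $p$ and $p'$ before and after the switch satisfy

$$pp'=\mu(p+p')-\kappa(p'-p)-\nu,\tag{2}$$

where

$$\mu=\frac{g_0+g_1}2,\qquad \nu=g_0g_1,\qquad \kappa=\frac{(g_1-g_0)(\lambda+1)}{2(\lambda-1)}.$$

Taking $(z_2,z_3)=00,10,11$ gives three linear equations for $(\mu,\kappa,\nu)$. Generically, the three points $(p,p')$ are distinct and lie on the graph of a non-identity Möbius map with two finite fixed points. They are not collinear, so the solution is unique.

For another feature $X_i$, solve once at $x_i=0$ and once at $x_i=1$. The difference between the two values of $\mu$ is the direct effect of $X_i$ in that context, averaged equally over the states of $U$. This takes twelve predictions.

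As an illustration, let $U$ be fair and $(g_0,g_1)=(0.2,0.8)$. Let each of $Z_1,Z_2,Z_3,X_i$ independently agree with $U$ with probability $2/3$. When $0,\dots,4$ features equal one, the predictions are

$$\tfrac4{17},\quad\tfrac8{25},\quad\tfrac12,\quad\tfrac{17}{25},\quad\tfrac{13}{17}.$$

Every MIE of $X_i$ is positive. Nevertheless, (2) gives $(\mu,\kappa,\nu)=(\frac12,\frac12,\frac4{25})$ at both values of $X_i$, so the recovered direct effect is zero.

## 5 Conclusion

For generic parameters, model intervention identifies direct causes in the presence of unobserved variables once "non-zero" is replaced by "free". A number of witnesses linear in the interaction order and logarithmic in the number of unobserved states gives an exact answer. Without witnesses, the number of false linkages has a bound of the same form. Neither order can be improved.

## Appendix A. Background

We call $\theta$ *generic* if it satisfies Assumption 1. The symbol $\delta$ denotes a directional derivative with respect to $\theta$.

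**(F1) The Jacobian criterion [5].** A rational function over $\mathbb Q$ that vanishes at a generic point vanishes identically. For rational functions $\phi,\psi_1,\dots,\psi_t$ over $\mathbb Q$ and generic $\theta$, the number $\phi(\theta)$ is algebraic over $\mathbb Q(\psi_1(\theta),\dots,\psi_t(\theta))$ if and only if every direction at $\theta$ with all $\delta\psi_j=0$ has $\delta\phi=0$.

**(F2) Open walks [6].** Two nodes outside a set $\mathbf C$ are d-connected given $\mathbf C$ if and only if some walk between them has all its colliders in $\mathbf C$ and all its non-colliders outside $\mathbf C$. Such a walk is called *open*.

**(F3) Generic dependence.** Almost all parameters of a finite-state DAG are faithful [7]. Consequently, if $U$ and $Y$ are d-connected given $\mathbf C$, then at generic parameters

$$P(y\mid U=j,\mathbf c)\ne P(y\mid U=j',\mathbf c)\quad\text{for all }\mathbf c\text{ and all }j\ne j'.$$

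Indeed, a faithful parameter gives one such inequality. Relabelling states gives a parameter for any other, and (F1) then gives all of them at a generic point.

**(F4) Interpolation.** A multilinear polynomial of degree at most $d$ on $\{0,1\}^n$ is determined by its values on any Hamming ball of radius $d$. To see this, move the centre to $0$ and apply Möbius inversion. Its maximum absolute value on the cube is therefore at most $C_{n,d}$ times its maximum on the ball.

**(F5) Balls and codes.** For $0<\lambda\le1$,

$$B(n,t):=\sum_{j\le t}\binom nj\le\lambda^{-t}(1+\lambda)^n.$$

Greedy selection (the Gilbert–Varshamov argument) gives $k$ words at distance at least $6d+3$ whenever $kB(n,6d+2)\le2^n$. Taking $\lambda=1/4$ and using $\log_2(8/5)>2/3$ gives the first bound in (1). Taking $\lambda$ small gives the second.

## Appendix B. Proofs

Write $g(\mathbf x,\mathbf h)=P(y\mid\mathbf x,\mathbf H=\mathbf h)$, which is an entry of the table of $Y$. Since $Y$ has no children,

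$$f(\mathbf x)=\sum_{\mathbf h}g(\mathbf x,\mathbf h)P(\mathbf h\mid\mathbf x),\qquad P(\mathbf h\mid\mathbf x)\propto\prod_{\text{clusters }C}\phi_C(\mathbf x_C,\mathbf h_C).\tag{3}$$

The positive factors $\phi_C$ arise by summing out $\mathbf U\setminus\mathbf H$. They do not involve the table of $Y$.

### B.1 Free effects and derivatives

Let $\mathcal T$ be the linear space of all functions $\delta f$ at the given generic $\theta$. Shifting all entries $g$ equally, or scaling them equally, shows that $1,f\in\mathcal T$. We write $x_i$ also for the coordinate function on the cube.

**Lemma 1.** *$\operatorname{AMIE}(X_i)$ is free if and only if $x_i\in\mathcal T$. Likewise, $\operatorname{rAMIE}(X_i)$ is free if and only if $x_if\in\mathcal T$.*

*Proof.* All MIEs of the other features have derivative zero exactly when $\delta f$ depends only on $x_i$, that is, $\delta f=\alpha+\beta x_i$. In that case $\delta\operatorname{AMIE}(X_i)=\beta$. Apply (F1) and $1\in\mathcal T$.

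All rMIEs of the other features have derivative zero exactly when $\delta f/f=\alpha+\beta x_i$. Then $\delta\operatorname{rAMIE}(X_i)=\beta\operatorname{rAMIE}(X_i)$, and the rAMIE is positive. Apply (F1) and $f\in\mathcal T$. ∎

**Proof of Theorem 2(a).** If $X_i$ is a parent of $Y$, then $\delta g=x_i$ and $\delta g=x_ig$ are directions in the table of $Y$. By (3), they give $\delta f=x_i$ and $\delta f=x_if$. Apply Lemma 1. ∎

**Proof of Theorem 1.** A direct cause has a free AMIE by Theorem 2(a), and a free AMIE is non-zero. When $\mathbf U=\emptyset$, $f$ does not depend on non-parents, so their AMIEs vanish. ∎

### B.2 Exact identification

We show that, on a subcube of witnesses, a change in the posterior cannot offset a change in the table of $Y$ to first order. The unobserved variables are added one at a time, in an order chosen as follows.

**Lemma 2 (Ordering).** *Assume the witness condition and fix a feature $X_i$. There are distinct $U_1,\dots,U_r\in\mathbf H$ and sets $\mathbf T_a\subseteq\mathbf S_{U_a}\setminus\{X_i\}$ of size $n(k_{U_a},d_{U_a})$ with the following properties. Put $\mathbf T=\bigcup_a\mathbf T_a$ and $\mathbf R_a=\mathbf H\setminus\{U_1,\dots,U_a\}$. Obtain $\mathcal G_a$ from $\mathcal G$ by deleting, for each $c\ge a$, all edges into those members of $\mathbf T_c$ that are children of $U_c$. Then:*

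1. *each $U_a$ has a child in $\mathbf X\setminus\mathbf T$;*
2. *$U_a$ and $Y$ are d-connected in $\mathcal G_a$ given $\mathbf X\cup\mathbf R_a$;*
3. *$\mathbf R_r$ and $Y$ are d-separated in $\mathcal G$ given $\mathbf X$.*

*Proof.* Suppose $U_1,\dots,U_{a-1}$ have been chosen. If $\mathbf R_{a-1}$ is empty or d-separated from $Y$ given $\mathbf X$, stop. This gives property 3.

Otherwise take a walk from $Y$ to $\mathbf R_{a-1}$ that is open given $\mathbf X$. Call a feature *pending* if, for some $U\in\mathbf R_{a-1}$, it belongs to $\mathbf S_U$ and is a child of $U$. Cut the walk at its first node that is pending or lies in $\mathbf R_{a-1}$.

- If that node lies in $\mathbf R_{a-1}$, call it $U_a$ and choose any $Z_a\in\mathbf S_{U_a}$.
- If it is a pending feature $Z\in\mathbf S_U$, put $U_a=U$ and $Z_a=Z$, and append the edge $Z\leftarrow U$. The feature $Z$ was a collider on the original walk, so it is a collider on the new one.

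By (W3), we can choose $\mathbf T_a\subseteq\mathbf S_{U_a}\setminus\{Z_a,X_i\}$ of the required size. Applying (W1) to $Z_a$ gives property 1.

The interior of the new walk avoids $\mathbf R_{a-1}$ and every pending feature except possibly $Z_a$, which is outside $\mathbf T$. The walk therefore survives in $\mathcal G_a$ and is open given $\mathbf X\cup\mathbf R_a$. This gives property 2. ∎

Let $\mathcal Q_a$ be the span of the multilinear monomials on $\mathbf T_1\cup\dots\cup\mathbf T_a$ that contain at most $d_{U_c}$ variables from each $\mathbf T_c$.

A *system of level $a$* consists of a finite set of states $h$, numbers $g_h$, and positive weights $\pi(h,z)$ for $z\in\{0,1\}^{\mathbf T_1\cup\dots\cup\mathbf T_a}$. Let $\mathbb E_z$ and $\operatorname{Cov}_z$ refer to the distribution of $h$ proportional to $\pi(h,z)$. The *mean* of the system is $\mathbb E_z[g_h]$. For numbers $\gamma_h$ and polynomials $q_h\in\mathcal Q_a$, put

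$$\Lambda(\gamma,q)(z)=\mathbb E_z[\gamma_h]+\operatorname{Cov}_z\big(g_h,q_h(z)\big).\tag{4}$$

This is the derivative of the mean when $\delta g_h=\gamma_h$ and $\delta\log\pi(h,\cdot)=q_h$. It depends on $q$ only through the differences $q_h-q_{h'}$. Call the system *rigid* if $\Lambda(\gamma,q)=0$ forces $\gamma=0$ and all $q_h$ to be equal.

For the next lemma, fix $a$ and write $k=k_{U_a}$ and $d=d_{U_a}$. Choose words $c_0,\dots,c_{k-1}\in\{0,1\}^{\mathbf T_a}$ at pairwise distance at least $6d+3$. For $v\in\{0,1\}^{\mathbf T_a}$, define

$$e_0(v)=0,\qquad e_j(v)=2d+1-\operatorname{dist}(v,c_j)\quad(j\ge1).$$

**Lemma 3 (Adding one variable).** *Consider a system of level $a$ with states $(h,j)$, $0\le j<k$, and inputs $(z,v)$, where $v$ is the value of $\mathbf T_a$. Suppose that fixing any $(j,v)$ leaves a rigid system of level $a-1$, with mean $\bar g_j(z,v)$. Suppose also that $\bar g_j(z,v)\ne\bar g_0(z,v)$ for all $j\ge1$ and all $(z,v)$. Then multiplying the weights by $\tau^{e_j(v)}$ gives a rigid system for all sufficiently large $\tau$.*

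*Proof.* Suppose the reweighted system is not rigid. Choose a non-trivial solution of $\Lambda(\gamma,q)=0$, scaled so that the largest of the numbers

$$|\gamma_{h,j}|,\qquad|q_{h,j}(z,v)-q_{h',j'}(z,v)|\tag{5}$$

equals $1$. Implied constants below depend on the original system, but not on $\tau$, $\gamma$ or $q$.

Let $W_j(z,v)$ be the probability of $j$ in the reweighted system. Then $W_j/W_{j'}=\Theta(\tau^{e_j(v)-e_{j'}(v)})$. The distribution of $h$ given $j$ does not depend on $\tau$.

*Step 1: inputs near a codeword.* Let $\operatorname{dist}(v,c_j)\le d$. If $j\ge1$, then $e_j(v)\ge d+1$. Every other codeword is at distance at least $5d+3$ from $v$, so $e_{j'}(v)\le-3d-2$ for $j'\notin\{0,j\}$. For every $j$, including $j=0$, it follows that $1-W_j=O(\tau^{-d-1})$.

Hence the map (4) of the system with $(j,v)$ fixed takes the value $O(\tau^{-d-1})$ on $(\gamma_{\cdot,j},q_{\cdot,j}(\cdot,v))$. That map does not depend on $\tau$. By rigidity, it is injective as a function of $\gamma$ and the differences of the $q$'s. Therefore

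$$\gamma_{h,j}=O(\tau^{-d-1}),\qquad q_{h,j}(z,v)-q_{h',j}(z,v)=O(\tau^{-d-1}).\tag{6}$$

These differences have degree at most $d$ in $v$. By (F4), (6) holds for all $v$.

*Step 2: inputs where two states compete.* Fix a state $h^\circ$ and put $\rho_j=q_{h^\circ,j}-q_{h^\circ,0}$, so that $\rho_0=0$ and $|\rho_j|\le1$. Substituting (6) into (4) gives, at every input,

$$\sum_{j<j'}W_jW_{j'}(\bar g_j-\bar g_{j'})(\rho_j-\rho_{j'})=O(\tau^{-d-1}).\tag{7}$$

Fix $j\ge1$ and a point $v^*$ at distance $2d+1$ from $c_j$. Let $\operatorname{dist}(v,v^*)\le d$. Then $|e_j(v)|\le d$. For $j'\notin\{0,j\}$,

$$\operatorname{dist}(v,c_{j'})\ge(6d+3)-(3d+1)=3d+2,$$

so $e_{j'}(v)\le-d-1$. Thus $W_0W_j=\Omega(\tau^{-d})$, while every other product of weights in (7) is $O(\tau^{-d-1})$.

Since $\bar g_j-\bar g_0$ is non-zero and independent of $\tau$, we obtain $\rho_j=O(\tau^{-1})$ on this ball. By (F4), the same bound holds everywhere.

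Together with (6), this makes every number in (5) $O(\tau^{-1})$. For large $\tau$, that contradicts the scaling. ∎

Now fix any values of the features outside $\mathbf T$. A *context of level $a$* assigns values to $\mathbf R_a$ and to $\mathbf T_{a+1},\dots,\mathbf T_r$. Each context defines a system of level $a$. Its states are the values of $(U_1,\dots,U_a)$, its weights are $P_\theta(\mathbf x,\mathbf h)$, and its numbers are $g(\mathbf x,\mathbf h)$. These numbers do not depend on the input, because $\mathbf T$ contains no parent of $Y$. Note that $\mathcal G_{r+1}=\mathcal G$.

**Lemma 4 (Generic rigidity).** *For $0\le a\le r$ and generic $\theta\in\Theta(\mathcal G_{a+1})$, the system of every context of level $a$ is rigid.*

*Proof.* At level $0$ there is one state and $\Lambda(\gamma,q)=\gamma$, so the system is rigid.

Let $a\ge1$ and fix a context. Set $q_h=0$ for one reference state and write $\Lambda$ in the monomial basis. Rigidity means that this matrix has full column rank. Its entries are rational functions of $\theta$ over $\mathbb Q$. By (F1), it suffices to find one parameter in $\Theta(\mathcal G_{a+1})$ at which the system is rigid.

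Start from a generic parameter of $\mathcal G_a$. Fixing $U_a=j$ and $\mathbf T_a=v$ gives a context of level $a-1$, whose system is rigid by induction. Its mean is the probability of $y$ given $\mathbf X$, $\mathbf R_a$ and $U_a=j$. These means differ for different $j$, by property 2 of Lemma 2 and (F3). So Lemma 3 applies for some $\tau>1$.

It remains to realise the reweighting by probability tables of $\mathcal G_{a+1}$. For $Z\in\mathbf T_a$ and $t\in\{0,1\}$, put

$$\psi_Z(t,0)=1,\qquad\psi_Z(t,j)=\tau^{-|t-c_j(Z)|}\quad(j\ge1).$$

Modify the tables as follows, where $j$ is the value of $U_a$.

- If $Z$ is a child of $U_a$ in $\mathcal G$, it has no parents in $\mathcal G_a$. Replace its table by the distribution proportional to $\psi_Z(\cdot,j)$.
- Otherwise, (W1) gives a common child of $Z$ and $U_a$ in $\mathbf X\setminus\mathbf T$. Multiply the probability of that child's fixed value by $\psi_Z(v_Z,j)\le1$, and give the remaining probability to its other value.

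At the fixed values of $\mathbf X\setminus\mathbf T$, these changes multiply the joint probabilities by $\tau^{e_j(v)}\alpha(j)\beta(v)$, for some positive functions $\alpha$ and $\beta$.

To remove $\alpha$, take the child of $U_a$ from property 1 of Lemma 2. Multiply the probability of its fixed value by $(\min\alpha)/\alpha(j)$, again adjusting its other value. The remaining factor $\beta(v)\min\alpha$ cancels when the weights are normalised.

All new tables are positive and use only edges of $\mathcal G_{a+1}$. The table of $Y$ is unchanged. This is the required parameter. ∎

**Proof of Theorem 2(b).** Apply Lemma 2 to $X_i$. Fix any values of $\mathbf X\setminus\mathbf T$ and $\mathbf R_r$. By property 3, the restriction of $f$ to this subcube equals the mean of the level-$r$ system, identically in $\theta$.

By (3) and (W2), each function $\log\pi(h,\cdot)-\log\pi(h^\circ,\cdot)$ belongs to $\mathcal Q_r$ for every $\theta$. So does its derivative $q_h$. Thus on the subcube

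$$\delta f=\Lambda(\delta g,q),\qquad1=\Lambda(1,0),\qquad f=\Lambda(g,0).$$

By Lemma 4, for any constants $\alpha,\beta$,

$$\delta f=\alpha+\beta f\text{ on the subcube}\quad\Longrightarrow\quad\delta g_h=\alpha+\beta g_h\text{ for all }h.\tag{8}$$

Let $X_i$ be a non-parent. Set all features outside $\mathbf T\cup\{X_i\}$ to $0$. The two subcubes $x_i=0$ and $x_i=1$ involve the same table entries $g_h$.

If $\delta f=x_i$ on both subcubes, (8) gives $\delta g_h=0$ from the first and $\delta g_h=1$ from the second. If $\delta f=x_if$, it gives $\delta g_h=0$ and $\delta g_h=g_h>0$. Both are impossible. By Lemma 1, both effects of $X_i$ are pinned. Part (a) supplies the converse.

Finally, property 3 shows that all unobserved parents of $Y$ are among $U_1,\dots,U_r$. As the values of $\mathbf X\setminus\mathbf T$ vary, (8) shows that $\delta f=0$ forces the derivative of the whole table of $Y$ to vanish. The last assertion follows from (F1). ∎

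**Proof of Corollary 1.** Take $\mathbf H=\mathbf U$. Each cluster is a family and has at most $d$ features, so (W2) holds with $d_U=d$. This proves (a).

In case (b), (3) shows that every non-parent with a non-zero AMIE shares a family with $U$. At most $d-1$ of these features are parents of $U$, leaving at least $2n(k,d)+3$ others. Either $n(k,d)+2$ of those are children of $U$, or that many are not children of $U$ but share a feature child with it. Use the corresponding set as $\mathbf S_U$. In the second case the shared children lie outside $\mathbf S_U$, because that set contains no child of $U$. ∎

### B.3 False linkages

Introduce one indeterminate $t_{\mathbf x}$ for each input. Let $I$ be the ideal of rational polynomials $F$ with $F(f)=0$. By (F1), each $F\in I$ vanishes at the predictor of every parameter in $\Theta(\mathcal G)$. Differentiating gives

$$\sum_{\mathbf x}\xi(\mathbf x)\frac{\partial F}{\partial t_{\mathbf x}}(f)=0\qquad(F\in I,\ \xi\in\mathcal T).\tag{9}$$

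For a rational-valued function $\varphi$ on the cube, define the operators

$$D_\varphi=\sum_{\mathbf x}\varphi(\mathbf x)\frac\partial{\partial t_{\mathbf x}},\qquad E_i=\sum_{\mathbf x}x_it_{\mathbf x}\frac\partial{\partial t_{\mathbf x}}.$$

**Proof of Theorem 3.** Let $\mathbf A$ be the set of non-parents with a free rAMIE. By Lemma 1 and (9), each $E_i$ with $X_i\in\mathbf A$ maps $I$ into $I$. So does $D_\varphi$ for the constant function $\varphi=1$. Since

$$D_\varphi E_i-E_iD_\varphi=D_{x_i\varphi},$$

induction shows that $D_\varphi$ preserves $I$ for every monomial $\varphi$ in the features of $\mathbf A$.

Consider the subcube on which all features outside $\mathbf A$ equal $0$. We claim that its $2^s$ predictions are algebraically independent. Otherwise, choose a non-zero $F\in I$ of least degree that involves only this subcube. For each monomial $\varphi$ above, $D_\varphi F$ lies in $I$, involves only the subcube, and has lower degree, so it is zero. These monomials span all functions on the subcube. Hence every partial derivative of $F$ is zero, and $F$ is a non-zero constant. This contradicts $F(f)=0$.

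On the other hand, $\mathbf A$ contains no direct cause. By (3), on this subcube

$$f(z)=\frac{\sum_{\mathbf h}g_{\mathbf h}\exp p_{\mathbf h}(z)}{\sum_{\mathbf h}\exp p_{\mathbf h}(z)},$$

where each $p_{\mathbf h}$ is multilinear of degree at most $d$ and one of them is zero. All these predictions lie in the field generated by the $K$ numbers $g_{\mathbf h}$ and the exponentials of the $(K-1)B(s,d)$ coefficients. Comparing transcendence degrees gives $2^s\le K+(K-1)B(s,d)$.

By (F5), $2^s\le2K\lambda^{-d}(1+\lambda)^s$. Take $\lambda=1/4$ for the first explicit bound and $\lambda$ small for the second. ∎

**Proof of Theorem 4.** Let $U$ be a parent of all features and the only parent of $Y$. Put a complete DAG on the first $d$ features, and add no other edges. Part (a) is immediate.

If zero probabilities are allowed, this graph represents every distribution of $(\mathbf X,Y)$. Let $U$ encode $Y$ and the last $m-d$ features, which takes $2^{m-d+1}\le k$ states. The complete DAG then supplies any conditional distribution of the first $d$ features.

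The polynomial map from the closed parameter set to the probability simplex is therefore onto. By Sard's theorem its Jacobian has full rank somewhere, and hence almost everywhere. Near each full-rank point the map is a coordinate projection after a smooth change of variables. So preimages of null sets are null.

Now consider the fully observed complete DAG with $Y$ last. Its positive parameters map diffeomorphically onto the open simplex, and every feature is a direct cause. The rule must therefore return all features for almost every joint distribution. Taking preimages proves (b). ∎

**Proof of Theorem 5.** For an ordered set $\mathbf B$ of at most $b$ features, let $f_{\mathbf B}$ be the restriction of $f$ obtained by setting all other features to $0$. Define the *type* of $(\mathcal G,\mathbf B)$ to consist of:

- the numbers $k_U$;
- the subgraph induced on $\mathbf U\cup\mathbf B\cup\{Y\}$;
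- the collection of sets $\operatorname{Pa}(X)\cap(\mathbf U\cup\mathbf B)$ for $X\in\mathbf X\setminus\mathbf B$, without multiplicities.

The set of restrictions $f_{\mathbf B}$, as $\theta$ varies, depends only on the type. Indeed, nodes in the induced subgraph contribute arbitrary positive tables. Each outside feature contributes an arbitrary $(0,1)$-valued function of its parents in $\mathbf U\cup\mathbf B$. A product of several such functions on the same set is again an arbitrary such function.

For $|\mathbf U|\le\ell$ and $k_U\le k$ there are finitely many types, independently of $m$. Each has an explicit rational parametrisation. By elimination, compute generators of its ideal of polynomial relations over $\mathbb Q$. Let $\mathcal L$ be the finite list of all these generators.

The test discards $X_i$ if there are an ordered set $\mathbf B\ni X_i$ of size at most $b$ and a polynomial $F\in\mathcal L$ of the matching size such that

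$$F(f_{\mathbf B})=0\quad\text{and}\quad(D_{x_i}F)(f_{\mathbf B})\ne0.\tag{10}$$

This takes $O_{\ell,k,d}(m^b)$ queries and operations.

(a) If $X_i$ is a direct cause, then $x_i\in\mathcal T$, and (9) rules out (10).

(b) Let $X_i$ be a non-parent, and take $\mathbf B=\mathbf T\cup\{X_i\}$ from Lemma 2, so that $|\mathbf B|\le b$. The proof of Theorem 2(b) shows that no direction has $\delta f_{\mathbf B}=x_i$. Apply the argument of Lemma 1 to this subcube. It shows that $\operatorname{MIE}(X_i\mid\mathbf 0)$ is algebraic over the field generated by the other features' MIEs within the subcube.

Take its minimal polynomial, clear denominators, and write each MIE as a difference of two indeterminates. This gives a polynomial $F$ with $F(f_{\mathbf B})=0$. The operator $D_{x_i}$ sends the MIE of $X_i$ to $1$ and the MIEs of the other features to $0$. A minimal polynomial in characteristic zero has simple roots, so $(D_{x_i}F)(f_{\mathbf B})\ne0$.

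By (F1), $F$ lies in the ideal of this type. Write it in terms of the generators. The product rule shows that one of them satisfies (10).

(c) Evaluate the polynomials at the approximate predictions, and replace (10) by $|F|\le\sqrt\eta<|D_{x_i}F|$. Each of the finitely many values changes by $O(\eta)$. For small $\eta$, the zero values fall below $\sqrt\eta$ in absolute value and the non-zero values stay above it. ∎

## Appendix C. Related Work

### C.1 Causal interpretation with unobserved variables

The question, the definition of AMIE, and the terms activator and proxy are taken from Cheng et al. [1]. An exact predictor depends on the Markov blanket of the outcome, whose graphical form under latent confounding is known [8]. Li et al. [2] recover everything that conditional independence reveals about the causes and effects of a target. They allow descendants of the target and place no bound on unobserved state spaces. Our stronger conclusion uses finite state spaces.

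Proximal methods test for a causal effect using designated proxies [9, 10], and proxies can be selected automatically in linear models [11]. Theorem 2 requires neither designated proxies nor linearity.

Logarithmically many conditionally independent binary variables generically identify a latent class model [12]. Gordon et al. [4] allow a known DAG among the observed variables, and Mazaheri et al. [3] allow an unknown one. Kivva et al. [13] allow a DAG among the unobserved variables but no edges among the observed ones. All of these use the joint distribution of the observed variables. Both [3] and [4] note that a confounder with enough states can encode any distribution, and Theorem 4 refines that observation.

### C.2 Algebraic methods

Equation (3) is a mixture of experts. Classical identifiability results for such mixtures use continuous inputs and exclude a single Bernoulli response [14]. Here both the inputs and the response are binary.

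Hollering and Sullivant [15] use algebraic dependence and Jacobian ranks to distinguish statistical models. Using codes and extreme parameter values to prove a generic rank bound goes back to work on secant varieties and restricted Boltzmann machines [16–18]. Lemma 3 adapts that technique to normalised conditional means with polynomial interactions, and Lemmas 2 and 4 carry it through a DAG with several unobserved variables.
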